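# Optimal-Transport-based Adversarial Networks Can Collapse and Follow Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models based on Unbalanced Optimal Transport (UOTM) combine a transport cost with strictly convex functions $g_1,g_2$ in the critic loss. Choi, Choi and Kang (2024) credit the cost with preventing mode collapse and the convexity with stabilizing training. They leave open the role of the function $g_3$ in the generator loss. We show that, under population gradient training, neither benefit holds for all models.

For two well-separated one-dimensional Gaussians, UOTM with KL penalties, an exact critic and a particular affine generator collapses to a point in finite time from every initialization except the solution. At a general smooth solution, we find the exact amount of $R_1$ regularization needed for linear stability of all localized models. This amount is positive whenever prior and data differ, $g_1$ is strictly convex and $g_3$ is convex. With an exact critic in dimension at least two, we find a sharp threshold: below it the solution is locally stable, and above it every smooth vector field vanishing at the solution is, up to a time scale, the training flow of some generator. For KL penalties, we also construct generators whose prescribed dynamics survive every divergence schedule. The concave choice $g_3(t)=-g_1(-t)$ removes the collapse in our example and the local instabilities.

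## 1 Introduction

Optimal Transport (OT) maps can be learned by a game between a generator and a critic (Rout et al., 2022; Fan et al., 2023). UOTM (Choi et al., 2023) derives such a game from unbalanced transport. Choi et al. (2024) placed these models and WGAN in one framework, specified by a cost and three functions $g_1,g_2,g_3$. They also introduced UOTM-SD, which raises a divergence weight $\alpha$ during training.

Their two theorems concern the underlying variational problem. The relevant potentials are equi-Lipschitz, and the optimal plan converges as $\alpha\to\infty$. Their conclusions about training are supported by experiments: the cost counters mode collapse, and strictly convex $g_1,g_2$ give stability even without a regularizer. Their analysis fixes $g_3=\mathrm{Id}$, which they list as a limitation.

We study how far these conclusions can be turned into theorems. The obstruction is a mismatch of weights. A sample with generator loss $u$ has weight $g_1'(-u)$ in the critic gradient and weight $g_3'(u)$ in the generator gradient. Without a cost, $u$ is constant at the solution, so the mismatch only rescales a learning rate. With a cost, $u$ is a nonconstant transport potential. We prove the following.

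- **Collapse.** In an explicit Gaussian example with KL penalties and an exact critic, UOTM collapses from every initialization except the solution. Removing the cost, the strict convexity of $g_1$, or the mismatch gives global convergence (Theorem 3.1).
- **An exact stability criterion.** At a smooth solution, all localized models are linearly stable if and only if the $R_1$ weight reaches an explicit value. Below that value, instability is generic at infinite width (Theorem 3.2).
- **Arbitrary dynamics.** With an exact critic and $d\ge2$, a sharp threshold separates local stability from arbitrary dynamics around a smooth solution (Theorem 4.1). For KL penalties, arbitrary dynamics also occur near any smooth, invertible OT map other than the identity, for all schedules at once (Theorem 4.3).

**Notations.** The prior $\mu$ and the data distribution $\nu$ have smooth positive densities, denoted by the same letters, on open convex sets $\mathcal X,\mathcal Y\subset\mathbb R^d$. The cost is $c(x,y)=\tau|x-y|^2$ with $\tau>0$. For a diffeomorphism $S:\mathcal X\to\mathcal Y$, let $\rho_S$ be the density of $S_\#\mu$, and let $c_S(y)=c(S^{-1}y,y)$. The functions $g_i$ are smooth with $g_i'>0$, and $g_1,g_2$ are convex. All proofs are in Appendix A.

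## 2 Background and Related Works

**OT-based GANs.** For a deterministic generator $T$ and a critic $v$, the population losses of Choi et al. (2024, Algorithm 1), with $R_1$ weight $\lambda\ge0$, are

$$\mathcal L_v=\int g_1\big(v(Tx)-c(x,Tx)\big)\,d\mu+\int g_2(-v)\,d\nu+\lambda\int|\nabla v|^2\,d\nu,\tag{1}$$

$$\mathcal L_T=\int g_3\big(c(x,Tx)-v(Tx)\big)\,d\mu.\tag{2}$$

OTM takes $g_1=g_2=g_3=\mathrm{Id}$. UOTM takes $g_3=\mathrm{Id}$ and $g_1(t)=g_2(t)=\alpha g(t/\alpha)$. Here $g(t)=e^t-1$ for UOTM (KL), and $g(t)=2\log(1+e^t)-2\log2$ for UOTM (SP). We call the losses **matched** if $g_3(t)=-g_1(-t)$. OTM is matched, while UOTM is not.

**Local stability of GANs.** Nagarajan and Kolter (2017) proved local stability of cost-free GANs under support and nondegeneracy assumptions. Mescheder et al. (2018) gave a counterexample with Dirac distributions and showed, under their assumptions, that any positive $R_1$ weight restores stability. We follow their method of linearizing at the solution. Our examples have smooth positive densities, and the required weight is bounded away from zero. Recent analyses of semi-dual neural OT (Selitskiy and Millard, 2026; Chu et al., 2026) treat the balanced problem, whose losses are matched.

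**Modified generator losses.** In a cost-free GAN with an exact critic, changing the generator loss only changes the divergence being minimized (Shannon et al., 2020; Yi et al., 2023). Training remains a gradient flow, so it cannot cycle. We show that this principle fails once a transport cost is present. Divergence caused by mismatched sample weights is familiar from off-policy temporal-difference learning (Baird, 1995; Tsitsiklis and Van Roy, 1997).

**Complex dynamics in games.** Learning in suitably designed games can fail to converge (Letcher, 2021) or approximate arbitrary dynamics (Andrade et al., 2021). In our results the losses and distributions are given, the critic is optimal at every instant, and only the generator is designed. The construction uses Darboux coordinates to induce a prescribed differential form, a classical idea (see Gromov, 1986).

## 3 Analyzing the Generator Loss

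We first define the training dynamics (Sec 3.1). We then study mode collapse (Sec 3.2) and local stability (Sec 3.3).

### 3.1 A Framework for Training Dynamics

With learning-rate ratio $\eta>0$, the training flow is

$$\dot\theta=-\nabla_\theta\mathcal L_T(T_\theta,v_\phi),\qquad\dot\phi=-\eta\nabla_\phi\mathcal L_v(T_\theta,v_\phi).\tag{3}$$

Suppose $\lambda=0$ and $g_2''>0$. For a diffeomorphism $S$, the **exact critic** $v_S$ minimizes the integrand of (1) at each $y$. It is the solution of

$$\rho_S\,g_1'(v_S-c_S)=\nu\,g_2'(-v_S).\tag{4}$$

The **exact-critic flow** is

$$\dot\theta=-\nabla_\theta\mathcal L_T(T_\theta,v)\big|_{v=v_{T_\theta}}.\tag{5}$$

It describes an unrestricted critic that is fully trained before each generator step.

A **regular exact solution** consists of a smooth diffeomorphism $T:\mathcal X\to\mathcal Y$, with $DT$ symmetric positive definite, and a smooth function $v$ such that

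$$\nabla v(Tx)=2\tau(Tx-x),\qquad T_\#(w_1\mu)=g_2'(-v)\nu+2\lambda\operatorname{div}(\nu\nabla v).\tag{6}$$

Here and below,

$$u=c(x,Tx)-v(Tx),\qquad w_1=g_1'(-u),\qquad w_3=g_3'(u),\qquad\rho=\rho_T.$$

The first equation says that $Tx$ minimizes $c(x,\cdot)-v$. The second is stationarity of the convex loss (1). For $\lambda=0$, these are the optimality conditions of unbalanced transport. Regularity is a hypothesis in our general theorems. We verify it for Gaussians with KL penalties; see Gallouët et al. (2021) for the general theory at $\lambda=0$.

A **localized model** is a pair of smooth finite-parameter families $T_\theta,v_\phi$ that equal $T,v$ at parameter zero and agree with them outside fixed compact sets. Localization lets us avoid integrability and boundary conditions.

### 3.2 Effect on Mode Collapse

Our first example has two parameters and contains the exact solution.

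**Theorem 3.1.** *Let $\mu=\mathcal N(0,1)$ and $\nu=\mathcal N(m,1)$. Consider the exact-critic flow of UOTM (KL), with any $\tau,\alpha>0$, for*

$$T_\theta(x)=\theta_1(x+1)+\theta_2,\qquad\theta_1>0.$$

*Its only stationary point is the exact solution $T(x)=x+\alpha m/(\alpha+4\tau)$. Set*

$$m_0=\frac{2(\alpha+3\tau)(\alpha+4\tau)}{\alpha\tau}.$$

*(a) If $m<m_0$, the exact solution is locally exponentially stable.*

*(b) If $m\ge2m_0$, then from every other initialization, $T_\theta$ tends to a constant map in finite time.*

*(c) Make any one of the following changes: $\tau=0$, or $g_1=\mathrm{Id}$, or $g_3(t)=-g_1(-t)$. Then, for every $m$, the flow converges from every initialization to its unique stationary point.*

**The cost and the strictly convex $g_1$ are each harmless in this example, but together they cause complete mode collapse.** Parts (a) and (b) locate the required separation within a factor of two. The theorem also covers the final, constant stage of a schedule.

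The offset in the parametrization matters. After a translation, the example is the plain affine model $\theta_1x+\theta_2$ with prior $\mathcal N(1,1)$ and data $\mathcal N(m+1,1)$.

### 3.3 Effect on Local Stability

We now allow any regular exact solution and any $R_1$ weight. Define

$$\Lambda=\min_{\ell>0}\ \sup_{x\in\mathcal X}\ \frac{(w_1(x)-\ell w_3(x))^2}{16\,\tau\,\ell\,w_3(x)}\ \frac{\rho(Tx)}{\nu(Tx)}\ \|DT(x)\|_{\rm op}\ \in[0,\infty].\tag{7}$$

This quantity is evaluated at the solution for the given $\lambda$.

We also consider models of infinite width:

$$T_\theta=\Big(\mathrm{Id}+\sum_i\theta_ih_i\Big)\circ T,\qquad v_\phi=v+\sum_j\phi_jf_j,\qquad\theta,\phi\in\ell^2.$$

For an open set $U\Subset\mathcal Y$ and an integer $s\ge3$, let $\mathcal F_s(U)$ be the Banach space of feature sequences with

$$\sum_i\|h_i\|_{C^s}^2+\sum_j\|f_j\|_{C^s}^2<\infty,$$

where each feature lies in the $C^s$-closure of $C_c^\infty(U)$.

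**Theorem 3.2.** *Let $(T,v)$ be a regular exact solution with $R_1$ weight $\lambda\ge0$.*

*(a) If $\lambda\ge\Lambda$, then for every localized model and every $\eta>0$, the linearization of (3) at the solution is nonexpanding in a weighted Euclidean norm. If moreover $\Lambda=0$, $g_2''>0$, and each network has linearly independent parameter derivatives at zero, the solution is locally exponentially stable.*

*(b) If $\lambda<\Lambda$, there is a localized model with one generator parameter and one critic parameter for which the solution is a hyperbolic saddle for every $\eta>0$. It is also linearly unstable under alternating full-batch gradient descent, for all sufficiently small step sizes and any positive numbers of critic and generator steps per round.*

*(c) If $\lambda<\Lambda$, there is an open set $U\Subset\mathcal Y$ such that, for each $s\ge3$ and $\eta>0$, the models whose linearization has an eigenvalue with positive real part form an open dense subset of $\mathcal F_s(U)$.*

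Equation (7) vanishes exactly when $g_1'(-t)/g_3'(t)$ is constant on the range of $u$. This determines the role of $g_3$ in local stability.

**Corollary 3.3.** *At a regular exact solution, matched losses have $\Lambda=0$. If $\mu\ne\nu$, $g_1$ is strictly convex and $g_3$ is convex, then $\Lambda>0$. In particular, when $\mu\ne\nu$, unregularized UOTM (KL) and UOTM (SP) fall under (b) and (c) at every regular exact solution, for all $\tau,\alpha>0$.*

The framework of Choi et al. (2024) takes $g_3$ to be convex. **Within that class, no generator loss makes unregularized UOTM stable for all localized models.**

## 4 Towards Stable Training

**Motivation.** Theorem 3.2 suggests two remedies that keep the generator loss. One can use an exact critic, or increase $\alpha$ as in UOTM-SD. We determine the limits of both. Throughout this section, $\lambda=0$ and $g_2''>0$.

**Exact critic.** At a regular exact solution, set

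$$\kappa_1=\frac{g_1''}{g_1'}(-u),\qquad\kappa_2=\frac{g_2''}{g_2'}(-v(Tx)),\qquad\kappa_3=\frac{g_3''}{g_3'}(u),$$

and define

$$\Theta(x)=\frac{\tau(\kappa_1+\kappa_3)^2}{2(\kappa_1+\kappa_2)}\,\big\langle DT(x)^{-1}(Tx-x),\,Tx-x\big\rangle.\tag{8}$$

Let $B\subset\mathbb R^n$ be any closed ball centered at zero. We call a family $(T_\theta)_{\theta\in B}$ *embedded* if $\theta\mapsto T_\theta$ is smooth and injective, with linearly independent parameter derivatives.

**Theorem 4.1.** *Let $d\ge2$, and let $(T,v)$ be a regular exact solution.*

*(a) If $\Theta<1$ everywhere, the solution is locally exponentially stable under (5) for every localized generator with linearly independent parameter derivatives at zero.*

*(b) Suppose $\Theta>1$ somewhere. For every $n$ and every smooth vector field $V$ on $B$ with $V(0)=0$, there are $\varepsilon>0$ and an embedded localized family of diffeomorphisms, with $T_0=T$, whose exact-critic flow on $B$ is*

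$$\dot\theta=\varepsilon^2V(\theta).$$

The identity in (b) is exact, and the factor $\varepsilon^2$ only changes the learning rate. For example, training can be the Lorenz system, with the exact solution as its unstable origin. For an unbounded prior, natural data distributions exceed the threshold at every value of $\alpha$.

**Corollary 4.2.** *Let $d\ge2$, $\mu=\mathcal N(0,I)$ and $\tau,\alpha>0$, and let $g_3$ be convex. Theorem 4.1(b) applies in each of the following cases:*

1. *The penalties are KL, and $\nu=\mathcal N(m,\Sigma)$ is nondegenerate with $\Sigma\ne I$.*
2. *The penalties are KL or SP, $\mathcal Y$ is bounded, and a regular exact solution exists.*

The corollary uses the tails of the prior, but the threshold can also be exceeded at its center. Take one mode from the planar experiment of Choi et al. (2024), so that $|m|=12$, $\Sigma=0.16I$ and $\tau=0.01$. For UOTM (KL), formula (12) below gives $\Theta(0)\approx0.87$ at $\alpha=1$ and $\Theta(0)\approx3.9$ at $\alpha=1/5$.

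**Scheduled divergence.** The generator in Theorem 4.1 is built for one value of $\alpha$. The next result uses a single generator for all schedules, including those that tend to infinity arbitrarily fast. It needs no threshold condition.

**Theorem 4.3.** *Let $d\ge2$ and $\mu\ne\nu$. Suppose that the OT map $T^\star$ is a smooth diffeomorphism from $\mathcal X$ to $\mathcal Y$. Let $V$ be any smooth vector field on $B$, and let $\delta>0$. There are $\varepsilon>0$ and an embedded family of diffeomorphisms with $\|T_\theta-T^\star\|_{C^1}<\delta$ such that, for every $\tau>0$ and every schedule $\alpha(t)>0$, the exact-critic flow of UOTM (KL) on $B$ is*

$$\dot\theta=\varepsilon^2\tau V(\theta).$$

This family approximates $T^\star$ but is not claimed to contain it. Choosing a field $V$ with periodic orbits shows that **no schedule guarantees that training converges at all**.

The motion need not be small. Let $\mu=\nu=\mathcal N(0,I_2)$, let $J$ be counterclockwise rotation by a right angle, and take $T_\theta(x)=Jx+(\cos\theta,\sin\theta)$. Then $\dot\theta=-\tau$ under every schedule, so the generated mean circles forever.

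**Matched loss.** The choice $g_3(t)=-g_1(-t)$ preserves the exact solutions, because (6) does not involve $g_3$. It gives $\Lambda=0$ and $\Theta\equiv0$. It also makes $\mathcal L_T+\mathcal L_v$ independent of $T$, so (5) becomes a gradient flow by the envelope theorem. The same stability conclusions hold for $g_1=g_3=\mathrm{Id}$ with $g_2''>0$, although this choice changes the transport problem.

## 5 Conclusion

The stability of OT-based adversarial training depends on how $g_3$ is paired with $g_1$. With the pairing used in UOTM, an exact critic can drive finite-time collapse or arbitrary dynamics, and scheduling does not guarantee convergence. Formulas (7) and (8) give the boundary of local guarantees that hold for all localized models.

Our results have limitations. They concern population gradients and regular solutions. The generators in Section 4 are worst-case constructions, and the growth rates in Theorem 3.2 can be very small. Theorems 3.1 and 4.3 are proved only for KL penalties. We do not settle the case in which $\Theta$ attains a maximum of exactly one, and our general guarantee for matched losses is local. Nothing here contradicts the variational theorems or the image experiments of Choi et al. (2024).

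## A Proofs

**Notations and Assumptions.** At a regular exact solution, we regard functions of $x$ as functions of $y=Tx$. A perturbation $h\in C_c^\infty(\mathcal Y;\mathbb R^d)$ represents the generator $(\mathrm{Id}+h)\circ T$. Differentiating the first equation in (6), and then the definition of $u$, gives

$$A:=2\tau I-D^2v=2\tau DT^{-1}\succ0,\qquad\nabla_xu=2\tau(x-y),\qquad\nabla_yu=A(x-y).\tag{9}$$

In Appendices A.3–A.5, integrals without a measure are with respect to $dy$.

### A.1 Gaussian Formulas

For KL penalties, equation (4) gives

$$v_S=\tfrac12c_S+\tfrac\alpha2\log(\nu/\rho_S).\tag{10}$$

Let $\mu=\mathcal N(0,I)$, $\nu=\mathcal N(m,\Sigma)$ and $y=Sx=Mx+b$. The residual $R(x)=2\tau(y-x)-\nabla v_S(y)$ is

$$R(x)=\tau(I+M^{-\top})(y-x)+\tfrac\alpha2\big(\Sigma^{-1}(y-m)-M^{-\top}x\big).\tag{11}$$

For $g_3=\mathrm{Id}$, the flow (5) is $\dot\theta_i=-\int\langle R,\partial_iT_\theta\rangle\,d\mu$.

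Put $\beta=\tau+\alpha/2$. The residual vanishes identically when

$$M=\sqrt\beta\,\big(\tau I+\tfrac\alpha2\Sigma^{-1}\big)^{-1/2},\qquad\big(\tau I+\tau M^{-1}+\tfrac\alpha2\Sigma^{-1}\big)b=\tfrac\alpha2\Sigma^{-1}m.\tag{12}$$

Together with (10), this is a regular exact solution.

In the rotating example of Section 4, $M^{-\top}=J$, $|b|=1$ and $\partial_\theta T_\theta=Jb$. Equation (11) gives $\int R\,d\mu=\beta b+\tau Jb$. Hence $\dot\theta=-\tau$.

### A.2 Proof of Theorem 3.1

Write $T_\theta(x)=ax+b$, so that $a=\theta_1$ and $b=\theta_1+\theta_2$. By (11), $R(x)=r_1x+r_0$, where

$$r_1=\beta(a-1/a),\qquad r_0=(\beta+\tau/a)b-\alpha m/2.$$

The flow is

$$\dot a=-r_1-r_0,\qquad\dot b=-r_1-2r_0.$$

Its only stationary point with $a>0$ is $(1,b^\star)$, where $b^\star=\alpha m/(\alpha+4\tau)$. This agrees with (12).

Set

$$z=b-b^\star-2(a-1),\qquad G=\tau b^\star-4\beta-2\tau=(4\beta+2\tau)(m/m_0-1).$$

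After the time change $dt=a\,ds$, the flow becomes the polynomial system

$$a'=(a-1)\big(G+3\beta(1-a)\big)-(\beta a+\tau)z,\qquad z'=\beta(a^2-1).\tag{13}$$

Its Jacobian at $(1,0)$ has trace $G$ and determinant $2\beta(\beta+\tau)>0$. This proves (a).

**Part (b).** Now $G\ge4\beta+2\tau$. Both eigenvalues have positive real part, so no nonconstant orbit converges to $(1,0)$. Suppose that a nonconstant solution of (13) satisfies $a>0$ throughout its maximal forward interval.

First, this interval is infinite. Indeed, $z'\ge-\beta$, so $a'\le C(1+s)(1+a)$ for a constant $C$. Thus $a$, and then $z$, is bounded on bounded intervals.

Second, $a-1$ changes sign infinitely often.

- Suppose $a\ge1$ eventually. Then $z$ is eventually nondecreasing. The term $-3\beta a^2$ in (13) keeps $a$ bounded. If $z\to\infty$, then $a'\to-\infty$, which is impossible. So the orbit is bounded.
- Suppose $a\le1$ eventually. Then $z$ is eventually nonincreasing. If $z\to-\infty$, then $a'\to\infty$, which is impossible. Again the orbit is bounded.

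In either case, $z$ is constant on the invariant limit set of the orbit. On that set, (13) and $a\ge0$ force $a=1$ and then $z=0$. The orbit would therefore converge to $(1,0)$, a contradiction.

Consequently, there is a time $s_0$ with $a=1$ and $a'\le0$. At this time $z>0$, because the solution is nonconstant. Define

$$\zeta=z+\frac{(\beta+\tau)(1-a)}{\beta a+\tau}.$$

While $0\le a\le1$ and $\zeta\ge0$, equation (13) gives

$$-a'=(1-a)\big(G+3\beta(1-a)-\beta-\tau\big)+(\beta a+\tau)\zeta\ \ge\ 2\beta(1-a)+\tau\zeta,$$

and hence

$$\zeta'=-\beta(1-a^2)+\frac{(\beta+\tau)^2}{(\beta a+\tau)^2}(-a')\ \ge\ -2\beta(1-a)-a'\ \ge\ \tau\zeta.$$

Therefore $a\le1$ and $\zeta\ge\zeta(s_0)>0$ persist, and $a'\le-\tau\zeta(s_0)$. This contradicts $a>0$ for all $s$.

So $a$ first reaches zero at a finite time $s_1$, with $z(s_1)$ finite. The training time $\int_0^{s_1}a\,ds$ is finite, and the limiting generator is constant.

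**Part (c).** Let

$$H=\mathrm{KL}(\rho_{T_\theta}|\nu)=\tfrac12\big(a^2+(b-m)^2-1\big)-\log a.$$

For $\tau=0$, the flow descends $\alpha H/2$. For $g_1=\mathrm{Id}$, the exact critic is $\alpha\log(\nu/\rho_{T_\theta})$, and the flow descends $\tau((a-1)^2+b^2)+\alpha H$. Both functions are strictly convex and have compact sublevel sets in $\{a>0\}$. Both flows therefore converge.

For matched losses, (10) gives

$$\min_v\mathcal L_v=2\alpha(Z-1),\qquad Z=\int\sqrt{\rho_{T_\theta}\nu}\;e^{-c_{T_\theta}/(2\alpha)}\,dy.$$

The integrals involved are convergent Gaussian integrals and may be differentiated. The envelope theorem gives $\dot\theta=2\alpha\nabla Z$. Moreover,

$$0<Z\le\int\sqrt{\rho_{T_\theta}\nu}\,dy=\sqrt{\frac{2a}{1+a^2}}\ \exp\Big(-\frac{(b-m)^2}{4(1+a^2)}\Big).$$

Thus the positive superlevel sets of $Z$ are compact in $\{a>0\}$. At a stationary point, the affine function $R$ is orthogonal to all affine functions under a positive weight, so $R=0$. Hence $(1,b^\star)$ is the only stationary point, and every orbit converges to it. ∎

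### A.3 Proofs of Theorem 3.2 and Corollary 3.3

For generator perturbations $h,k$ and critic perturbations $f,\psi$, define

$$\mathsf A(h,k)=\int w_3\rho\,\langle Ah,k\rangle,\qquad\mathsf B_i(h,f)=\int w_i\rho\,\langle h,\nabla f\rangle\quad(i=1,3),$$

$$\mathsf D(f,\psi)=\int\big(g_1''(-u)\rho+g_2''(-v)\nu\big)f\psi+2\lambda\int\nu\,\langle\nabla f,\nabla\psi\rangle.$$

By (6), the first variation of $\mathcal L_T$ in direction $k$ and that of $\mathcal L_v$ in direction $\psi$ vanish at $(T,v)$. Since $\nabla_yc-\nabla v$ vanishes on the graph of $T$, their derivatives in direction $(h,f)$ are

$$\mathsf A(h,k)-\mathsf B_3(k,f)\qquad\text{and}\qquad\mathsf B_1(h,\psi)+\mathsf D(f,\psi).\tag{14}$$

Second derivatives of the parametrization do not enter, because the first variations vanish. Writing the same letters for the matrices of these forms on the parameter derivatives, we obtain the linearized flow

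$$\dot\theta=-\mathsf A\theta+\mathsf B_3\phi,\qquad\dot\phi=-\eta(\mathsf B_1^\top\theta+\mathsf D\phi).\tag{15}$$

On pairs $(h,f)$, define the quadratic forms

$$Q_T=\mathsf A(h,h)-\mathsf B_3(h,f),\qquad Q_v=\mathsf B_1(h,f)+\mathsf D(f,f).$$

For $\ell>0$ and fixed $f$, the form $\ell Q_T+Q_v$ is minimized at

$$h=-\frac{w_1-\ell w_3}{2\ell w_3}A^{-1}\nabla f.$$

By (9), its minimum is

$$\mathsf D(f,f)-\int\frac{(w_1-\ell w_3)^2}{8\tau\ell w_3}\,\rho\,\langle DT\,\nabla f,\nabla f\rangle.\tag{16}$$

The supremum in (7) is lower semicontinuous in $\ell$ and tends to infinity as $\ell\to0$ or $\ell\to\infty$. The minimum in (7) is therefore attained.

**Part (a).** Choose a minimizing $\ell$. If $\lambda\ge\Lambda$, then (16) is nonnegative. Along (15),

$$\frac d{dt}\Big(\frac\ell2|\theta|^2+\frac1{2\eta}|\phi|^2\Big)=-(\ell Q_T+Q_v)\le0.$$

If $\Lambda=0$, then $w_1=\ell w_3$, so $\ell Q_T+Q_v=\ell\mathsf A(h,h)+\mathsf D(f,f)$. Under the additional hypotheses, this is positive definite in $(\theta,\phi)$. Exponential stability follows.

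**A common negative direction.** Assume $\lambda<\Lambda$. For each $\ell>0$, the expression in (7) exceeds $\lambda$ at some point. The same point works for nearby $\ell$, and any fixed point works for very small or very large $\ell$. Hence finitely many points suffice for all $\ell$. Choose an open set $U\Subset\mathcal Y$ containing their images under $T$.

We claim that every finite-codimensional subspace $\mathcal Z$ of $C_c^\infty(U;\mathbb R^d)\times C_c^\infty(U)$ contains a pair with

$$Q_T<0\quad\text{and}\quad Q_v<0.\tag{17}$$

Fix $\ell>0$ and a corresponding point in $U$. Let $e$ be a unit eigenvector for the largest eigenvalue of $DT$ there. Take

$$f=N^{-1}\chi(y)\sin(N\langle e,y\rangle),$$

where $\chi\ne0$ is a smooth cutoff supported near that point. As $N\to\infty$, expression (16) converges to

$$\frac12\int\chi^2\Big(2\lambda\nu-\frac{(w_1-\ell w_3)^2}{8\tau\ell w_3}\,\rho\,\langle DT\,e,e\rangle\Big)<0.$$

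Using disjoint cutoffs, we obtain subspaces of arbitrarily large dimension on which $\ell Q_T+Q_v$ is negative definite. The same holds for $Q_T$, by taking $h=\frac12A^{-1}\nabla f$. It holds for $Q_v$ by taking $h=-C\nabla f$ with $C$ large. Therefore no nontrivial nonnegative combination of $Q_T$ and $Q_v$ is nonnegative on $\mathcal Z$.

Dines's theorem (1941) states that the joint range of two quadratic forms on a real vector space is a convex cone. It applies in infinite dimension, because convexity is tested on two-dimensional subspaces. If (17) failed on $\mathcal Z$, we could separate this cone from the open negative quadrant, as in Yuan (1990). This would give a nontrivial nonnegative combination that is nonnegative on $\mathcal Z$. The claim follows.

**Part (b).** Choose $(h,f)$ satisfying (17), and take $T_\theta=(\mathrm{Id}+\theta h)\circ T$ and $v_\phi=v+\phi f$. Then $\mathsf B_3>\mathsf A\ge0$ and $-\mathsf B_1>\mathsf D\ge0$. The determinant of (15) is

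$$\eta(\mathsf A\mathsf D+\mathsf B_1\mathsf B_3)<0.$$

The solution is therefore a hyperbolic saddle.

For small step sizes, one linearized round of alternating descent is

$$\phi^+=\phi-\Gamma_v(\mathsf B_1\theta+\mathsf D\phi),\qquad\theta^+=\theta-\Gamma_T(\mathsf A\theta-\mathsf B_3\phi^+).$$

Here $K_v$ critic steps of size $\gamma_v$ give $\Gamma_v=\gamma_v\sum_{j=0}^{K_v-1}(1-\gamma_v\mathsf D)^j>0$, and likewise $\Gamma_T>0$. The matrix $\mathsf M$ of this round satisfies

$$\det(I-\mathsf M)=\Gamma_T\Gamma_v(\mathsf A\mathsf D+\mathsf B_1\mathsf B_3)<0.$$

Hence $\mathsf M$ has a real eigenvalue greater than one.

**Part (c).** Each entry in (15) is bounded by a constant times the product of the two relevant feature norms. The linearization is therefore Hilbert–Schmidt and depends continuously on the point of $\mathcal F_s(U)$. Nonzero eigenvalues of compact operators persist under small perturbations. This proves openness.

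For density, approximate a given sequence by finitely many smooth compactly supported features, followed by zeros. Let $\mathcal Z$ consist of the pairs $(h,f)$ whose pairings with these features under $\mathsf A,\mathsf B_1,\mathsf B_3,\mathsf D$ all vanish. Choose a pair in $\mathcal Z$ satisfying (17), and append $(\delta h,\delta f)$. For every $\delta>0$, the linearization has a decoupled $2\times2$ block with negative determinant. Letting $\delta\to0$ proves density. ∎

**Proof of Corollary 3.3.** Matched losses have $w_1=w_3$, so $\Lambda=0$.

Now suppose that $g_1$ is strictly convex and $g_3$ is convex. Then $g_1'(-t)/g_3'(t)$ is strictly decreasing, so $\Lambda=0$ forces $u$ to be constant. By (9), $T=\mathrm{Id}$, and then $v$ is constant. Equation (6) makes the probability measures $\mu$ and $\nu$ proportional, hence equal. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

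The derivative of $\rho_Sg_1'(v-c_S)-\nu g_2'(-v)$ with respect to $v$ is positive. By the implicit function theorem, $v_S$ exists uniquely and depends smoothly on the parameters of a localized generator near $T$. Define the one-form

$$\omega_S(k)=\int g_3'\big(c(x,Sx)-v_S(Sx)\big)\,\big\langle2\tau(Sx-x)-\nabla v_S(Sx),\,k(Tx)\big\rangle\,d\mu.$$

If its pullback under $\theta\mapsto T_\theta$ is $\sum_i\omega_i(\theta)\,d\theta_i$, then (5) reads $\dot\theta_i=-\omega_i(\theta)$. Note that $\omega_T=0$.

**Linearization.** Put $\kappa=\kappa_1+\kappa_2$. By (6), $\mathsf D(f,\psi)=\int\kappa w_1\rho f\psi$. The variation $f$ of the exact critic makes the second expression in (14) vanish for every $\psi$. Thus

$$f=\frac{\operatorname{div}(w_1\rho h)}{\kappa w_1\rho}.$$

Using (9), set

$$\sigma(h)=\frac{\operatorname{div}(w_3\rho h)}{w_3\rho},\qquad\xi=\nabla_y\log\frac{w_1}{w_3}=(\kappa_1+\kappa_3)A(y-x).$$

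After an integration by parts in (14), the derivative of $\omega_S(k)$ at $T$ in direction $h$ is

$$\mathsf J(h,k)=\int w_3\rho\Big(\langle Ah,k\rangle+\frac{\big(\sigma(h)+\langle\xi,h\rangle\big)\sigma(k)}\kappa\Big).\tag{18}$$

Let $\bar\rho=\sqrt{w_1w_3}\,\rho$. Since $\sigma(h)+\frac12\langle\xi,h\rangle=\operatorname{div}(\bar\rho h)/\bar\rho$, completing the square gives

$$\mathsf J(h,h)=\int w_3\rho\Big(\langle Ah,h\rangle-\frac{\langle\xi,h\rangle^2}{4\kappa}+\frac{(\operatorname{div}(\bar\rho h))^2}{\kappa\bar\rho^2}\Big).\tag{19}$$

Also, (8) and (9) give $\Theta=\langle A^{-1}\xi,\xi\rangle/(4\kappa)$.

**Part (a).** By Cauchy–Schwarz,

$$\mathsf J(h,h)\ge\int w_3\rho\,(1-\Theta)\langle Ah,h\rangle>0\qquad(h\ne0).$$

The Jacobian of (5) therefore has negative definite symmetric part.

**Part (b): additivity.** A $C^1$-small perturbation supported in a ball of $\mathcal Y$ maps that ball diffeomorphically onto itself. Equation (4) is pointwise in $y$, so the exact critic in the ball depends only on the perturbation there. Consequently, if several families are supported in disjoint balls, the pullback of $\omega$ to the product of their parameter spaces is the sum of the individual pullbacks. We call each such family a *block*.

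Every ball with closure in $\{\Theta>1\}$ supports each of the following three blocks.

*A positive block.* Take $h=\chi e\sin(N\langle e,y\rangle)$, with a cutoff $\chi\ne0$ and a unit vector $e$. The last term in (19) grows like $N^2$, while the others stay bounded. So $\mathsf J(h,h)>0$ for large $N$. On the line spanned by $h$, the form $\omega$ is the differential of a function with a nondegenerate minimum at zero. In a suitable local coordinate $s^+$, it equals $d\big((s^+)^2\big)$.

*A negative block.* Let $e$ be the unit vector in direction $A^{-1}\xi$ at the center of the ball. Since $\Theta>1$, we have $\langle Ae,e\rangle<\langle\xi,e\rangle^2/(4\kappa)$ near the center. Take a cutoff $\chi\ne0$ supported there and a unit vector $e'\perp e$, which exists because $d\ge2$. Set

$$\psi_N=N^{-1}\chi\sin(N\langle e',y\rangle),\qquad\bar\rho h=e\,\partial_{e'}\psi_N-e'\,\partial_e\psi_N.$$

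Then $\operatorname{div}(\bar\rho h)=0$, and

$$h=\bar\rho^{-1}\chi e\cos(N\langle e',y\rangle)+O(N^{-1}).$$

By (19), $\mathsf J(h,h)<0$ for large $N$. In a suitable local coordinate $s^-$, the form is $-d\big((s^-)^2\big)$.

*A rotational block.* The vector $\xi$ is nonzero in the ball. Since $d\ge2$, a compactly supported divergence-free field can take any prescribed value at the center. Choose $h$ with $\sigma(h)=0$ and $\langle\xi,h\rangle\not\equiv0$, and put $k=-\nabla(\langle\xi,h\rangle/\kappa)$. By (18),

$$\mathsf J(h,k)-\mathsf J(k,h)=\int\frac{\langle\xi,h\rangle}\kappa\operatorname{div}(w_3\rho k)=\int w_3\rho|k|^2>0.\tag{20}$$

On the plane of perturbations $t_1h+t_2k$, we therefore have $d\omega=\Omega\,dt_1\wedge dt_2$ with $\Omega(0)\ne0$. The functions

$$p=\int_0^{t_1}\Omega(t,t_2)\,dt,\qquad q=t_2$$

are local coordinates, and $d\omega=dp\wedge dq$. Hence

$$\omega=p\,dq+dF,\qquad F(0)=0.\tag{21}$$

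Since $\omega_T=0$, we also have $dF(0)=0$.

**Part (b): assembly.** Place $n$ blocks of each kind in disjoint balls. The total form is

$$\sum_{i=1}^np_i\,dq_i+d\sum_{i=1}^n\Big(F_i(p_i,q_i)+(s_i^+)^2-(s_i^-)^2\Big).$$

Set $q_i=\varepsilon\theta_i$ and $p_i=-\varepsilon V_i(\theta)$. Let $\Phi(\theta)=\sum_iF_i(p_i,q_i)$. Then $\Phi(0)=0$, $\nabla\Phi(0)=0$, and $\nabla\Phi=O(\varepsilon^2)$ uniformly on $B$. Define

$$\Phi_i(\theta)=\int_0^1\partial_i\Phi(t\theta)\,dt,\qquad s_i^\pm=\tfrac12\big(\varepsilon\theta_i\mp\Phi_i(\theta)/\varepsilon\big).$$

All block coordinates are $O(\varepsilon)$ and vanish at $\theta=0$. For small $\varepsilon$, they define a localized family of diffeomorphisms on all of $B$, with $T_0=T$. The family is embedded because $q=\varepsilon\theta$.

Finally,

$$\sum_i\big((s_i^+)^2-(s_i^-)^2\big)=-\sum_i\theta_i\Phi_i=-\Phi.$$

The exact terms cancel, and the pullback of $\omega$ is $-\varepsilon^2\sum_iV_i(\theta)\,d\theta_i$. ∎

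**Proof of Corollary 4.2.** In both cases $\kappa_3\ge0$.

In case 1, $\kappa_1=\kappa_2=1/\alpha$. Formula (12) gives $M\ne I$, because $\Sigma\ne I$. Thus $Tx-x$ is unbounded while $DT$ is constant, so $\Theta$ is unbounded.

In case 2, $T$ is bounded, so (9) gives $u(x)\to\infty$ as $|x|\to\infty$. For both penalties, $\kappa_1,\kappa_2\le1/\alpha$, and $\kappa_1\ge1/(2\alpha)$ wherever $u\ge0$. The scalar prefactor in (8) is therefore bounded away from zero for large $|x|$. By the divergence theorem, every unit ball contains a point where

$$\|DT\|_{\rm op}\le\operatorname{div}T\le d\sup|T|.$$

Along such points tending to infinity, $\Theta\to\infty$. ∎

### A.5 Proof of Theorem 4.3

We perturb $T=T^\star$ as in Appendix A.4. Its Jacobian is symmetric positive definite, and $\rho_T=\nu$. Put

$$H(S)=\mathrm{KL}(\rho_S|\nu),\qquad E_S(y)=\tfrac12|S^{-1}y-y|^2.$$

Write $\delta_k$ for differentiation in the direction of the perturbation $k$. By (10),

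$$\omega=\tau\omega^0+\tfrac\alpha2\,dH,\tag{22}$$

where

$$\begin{aligned}\omega_S^0(k)&=2\int\langle Sx-x,k(Tx)\rangle\,d\mu-\int E_S\,\delta_k\rho_S\\&=\int\big\langle(I+DS^{-\top})(Sx-x),\,k(Tx)\big\rangle\,d\mu.\end{aligned}\tag{23}$$

Neither $\omega^0$ nor $H$ depends on $\tau$ or $\alpha$. Both are additive over disjoint blocks. It suffices to construct a family on which $H$ is constant and $\omega^0=-\varepsilon^2\sum_iV_i\,d\theta_i$.

Since $\mu\ne\nu$, the open set where $\xi^0=DT^{-1}(y-x)$ is nonzero is nonempty. We place all blocks in disjoint balls inside it.

*Rotational blocks.* At $T$, we have $\delta_h\rho=-\operatorname{div}(\nu h)$ and $\delta_hE=\langle\xi^0,h\rangle$. The first term on the first line of (23) is exact. Therefore

$$d\omega^0(h,k)=\int\big(\langle\xi^0,h\rangle\operatorname{div}(\nu k)-\langle\xi^0,k\rangle\operatorname{div}(\nu h)\big).$$

Choose $h$ with $\operatorname{div}(\nu h)=0$ and $\langle\xi^0,h\rangle\not\equiv0$, and let $k=-\nabla\langle\xi^0,h\rangle$. Then $d\omega^0(h,k)=\int\nu|k|^2>0$. As in (21), we obtain $n$ blocks on which

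$$\omega^0=p_i\,dq_i+dF_i,\qquad F_i(0)=0.$$

Let $H_i(p_i,q_i)$ be their contributions to $H$, so that $H_i(0)=0$.

*Two correcting blocks.* On a one-parameter block, write $\omega^0=d\tilde F_j(s_j)$, and let $\tilde H_j(s_j)$ be its contribution to $H$. Since $\rho_T=\nu$, we have $\tilde H_j'(0)=0$.

By the second line of (23), we can choose the first block with $\tilde F_1'(0)\ne0$. For the second, choose a direction $h$ with $\operatorname{div}(\nu h)\not\equiv0$. Then

$$\tilde H_2''(0)=\int\frac{(\operatorname{div}(\nu h))^2}\nu>0.$$

So $\tilde H_2'(\bar s)\ne0$ for every sufficiently small $\bar s\ne0$. The map

$$(s_1,s_2)\longmapsto\big(\tilde F_1(s_1)+\tilde F_2(s_2),\ \tilde H_1(s_1)+\tilde H_2(s_2)\big)$$

has Jacobian determinant $\tilde F_1'(0)\tilde H_2'(\bar s)\ne0$ at $(0,\bar s)$.

*Assembly.* Set $q_i=\varepsilon\theta_i$ and $p_i=-\varepsilon V_i(\theta)$. The sums $\sum_iF_i$ and $\sum_iH_i$ are $O(\varepsilon)$ on $B$. For small $\varepsilon$, the inverse function theorem gives smooth functions $s_1(\theta),s_2(\theta)$, within $O(\varepsilon)$ of $(0,\bar s)$, that keep both

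$$\sum_iF_i+\tilde F_1+\tilde F_2\qquad\text{and}\qquad\sum_iH_i+\tilde H_1+\tilde H_2$$

constant on $B$. The resulting family is embedded because $q=\varepsilon\theta$. Choosing first $\bar s$ and then $\varepsilon$ small makes it $\delta$-close to $T^\star$ in $C^1$.

By (22), the pullback of $\omega$ is $-\varepsilon^2\tau\sum_iV_i(\theta)\,d\theta_i$ for all $\tau$ and $\alpha$. The exact-critic flow is therefore $\dot\theta=\varepsilon^2\tau V(\theta)$ under every schedule. ∎
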